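# A Deterministic Truthful Approximation Scheme for Ads of Many Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design an auction for pages on which ads have different sizes and the size of each ad is not fixed in advance. Valuations are private and need not be separable. We assume that they are fractionally subadditive over the ads shown, and that moving an ad earlier on the page never lowers the value. For every fixed $\varepsilon>0$, the auction is deterministic and truthful and obtains a $1-\varepsilon$ fraction of the optimal welfare. Given value queries, it runs in time polynomial in the numbers of advertisers and squares. The result holds in three settings: one row with arbitrary widths and many ads per advertiser; any grid with ads of bounded size and many ads per advertiser; and a fully available grid with arbitrary widths and one ad per advertiser. If many rows, arbitrary widths and many ads per advertiser are all allowed, every approximation scheme needs superpolynomial communication.

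## 1 Introduction

Shopping sites and search engines sell space on a page. An advertiser may offer several products, each in several sizes, and a second ad is often worth less to it than the first. Advertisers disagree about most of these things, but they agree that earlier positions are better. A large ad therefore harms its competitors twice: it uses up space, and it pushes them down the page.

Gu, Pál and Ryan (2022) gave an exact layout algorithm for ads of widths one and two with separable click-through rates. They also considered two extensions. In the first, the auction chooses the width of each ad, and their algorithm takes exponential time. In the second, an advertiser can show many ads, whose values add up. They left incentives in both extensions open.

We ask whether an auction with these freedoms can be truthful, fast and nearly optimal at once. The Vickrey–Clarke–Groves (VCG) mechanism needs an exactly optimal layout. With arbitrary widths, finding one is NP-hard even in a single row, since the problem contains incremental knapsack, which is strongly NP-hard (Bienstock, Sethuraman and Ye, 2013). Substituting an approximately optimal layout generally destroys truthfulness.

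We give a deterministic truthful approximation scheme for advertisers who prefer earlier positions and have fractionally subadditive valuations. It handles any two of three features: *many rows*, *arbitrary widths* and *many ads per advertiser*. When widths are arbitrary, all squares must be available for ads. We also prove that the three features together rule out such a scheme, even without incentives. The running time is polynomial for fixed $\varepsilon$, but the exponent is large, and we make no claim of practical speed.

The auction publishes a polynomial list of pieces of the page and takes one bid for each. It hashes the advertisers to the leaves of a binary tree, and finds the best way to split the page recursively along the tree. This restricted problem can be solved exactly, so VCG prices make the auction truthful. The main work is to show that $O(\log S)$ bits, for a page of $S$ squares, suffice to describe the space given to any subtree.

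Our work is related to auctions for rich ads. Cavallo, Krishnamurthy, Sviridenko and Wilkens (2017) use local search without a guarantee. Ghiasi, Hajiaghayi, Lahaie and Yami (2019) give constant and logarithmic approximations without truthfulness. Randomized truthful mechanisms are known with ratio 3 when positions do not matter (Aggarwal, Bhawalkar, Mehta, Mohan and Psomas, 2022), and with ratio 4 when sizes only consume a common budget (Batziou, Birmpas, Chionas and Krysta, 2026). The closest optimization problem is generalized incremental knapsack, which corresponds to one row and one ad of fixed width per advertiser. Faenza, Segev and Zhang (2020) give a polynomial-time $(1/2-\varepsilon)$-approximation and a quasi-polynomial scheme for it. The last three papers allow sizes written in binary, whereas our running time is polynomial in the number of squares.

Optimizing exactly over a fixed range is the method of Nisan and Ronen (2007). Dobzinski and Nisan (2010) applied it to identical items. For $m$ unordered items, such mechanisms with polynomial communication lose a factor $\Omega(\sqrt m/\log m)$ even for submodular bidders (Qiu and Weinberg, 2024). The order of the page is what lets us avoid this loss.

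### 1.1 Structure of the paper

Section 2 defines the valuations and states the results. Section 3 gives the layout algorithm and analyzes it for one row. Section 4 gives the prices. Section 5 extends the analysis to the two grid settings and proves the lower bound.

## 2 Valuation model

There are $N$ advertisers and a grid with $R$ rows and $C$ columns. Its $S=RC\ge2$ squares are numbered in row-major order, and some may be unavailable. A *tile* is a set of available squares that one ad may occupy. Its *position* is its first square. A *bundle* is a set of disjoint tiles. A *layout* gives a bundle $A_i$ to each advertiser $i$, with no square used twice. We call the tiles of a layout *ads*.

A bundle $A$ *dominates* a bundle $B$ if some injection from $B$ to $A$ maps each tile to a translate whose position is no later.

**Definition (Admissible valuation).** A nonnegative function $v$ on bundles with $v(\emptyset)=0$ is *admissible* if the following hold.

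1. If $A$ dominates $B$, then $v(A)\ge v(B)$.
2. For every bundle $A$, there are nonnegative weights on its tiles that sum to $v(A)$, such that every $B\subseteq A$ has $v(B)$ at least its total weight.

The second condition is fractional subadditivity, also called XOS. It concerns ads and not squares, so a wide ad may be worth far more than the narrow ads that fit in its place.

For example, give each of an advertiser's ads a shape and an arbitrary value that is nonincreasing in the position. Let $v(A)$ be the value of the best assignment of these ads to tiles of $A$. This valuation is admissible. It stays admissible if at most one size of each product may be shown, or if the total is capped. It therefore includes the model of Gu, Pál and Ryan and both of their extensions.

The *welfare* of a layout is $\sum_i v_i(A_i)$, and $\mathrm{OPT}$ is its maximum. An advertiser's utility is its value minus its payment. We consider three settings.

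- **(a) One row.** Here $R=1$, all squares are available, and every interval is a tile.
- **(b) Bounded ads.** The grid and its unavailable squares are arbitrary. The tiles are the available translates of given shapes, each fitting in a $W\times W$ box, where $W$ is a constant.
- **(c) One ad each.** All squares are available, every interval within a row is a tile, and $v_i(A)=\max_{t\in A}v_i(\{t\})$.

The auction has a *catalog*. In (a) and (c), an entry $X$ of the catalog is a set of squares, and it *holds* the bundles that lie inside it. In (b), an entry is a bundle, and it holds its sub-bundles. A winner receives an entry and displays any bundle that the entry holds. We write $\bar v_i(X)$ for the largest value of such a bundle.

In (b), $\bar v_i(X)$ is simply $v_i(X)$. An advertiser with one ad can read it from its table of values. In (a) with many ads, finding the best use of $X$ is the advertiser's own problem, and we count it as one value query.

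**Theorem 1.** *Fix $\varepsilon\in(0,1)$. In each of the settings (a), (b) and (c), there is a deterministic sealed-bid auction with the following properties.*

1. *It asks each advertiser for $\bar v_i(X)$ on a catalog of $S^{O(1)}$ entries that does not depend on the advertisers. It then runs in time polynomial in $N$, $S$ and the length of the bids.*
2. *Truthful bidding is a dominant strategy. Payments are nonnegative and do not exceed the winning bids.*
3. *If the valuations are admissible and the bids are truthful, the welfare is at least $(1-\varepsilon)\mathrm{OPT}$.*

*The exponent of $S$ depends on $\varepsilon$, and in (b) also on $W$. In (a), it is polynomial in $1/\varepsilon$.*

**Theorem 2.** *Let $R$ and $C$ be sufficiently large, let all squares be available, and let every interval within a row be a tile. Any randomized protocol that obtains expected welfare at least $\frac{63}{64}\mathrm{OPT}$ for every pair of admissible valuations communicates $2^{\Omega(\log R\log C)}$ bits in the worst case.*

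## 3 Layout algorithm

The optimization problem and the dynamic program in this section are common to all three settings. Only the catalog differs. Here we construct it for one row.

### 3.1 Input

The input consists of the page, $\varepsilon$, and a number $\mathrm{bid}_i(X)\ge0$ for each advertiser $i$ and each entry $X$ of the catalog $\mathcal C$. The catalog contains $\emptyset$, and $\mathrm{bid}_i(\emptyset)=0$. We set
$$k=\lceil12/\varepsilon\rceil,\qquad H=\lceil\log_2(2S/\varepsilon)\rceil,$$
and let $b$ be the least power of two with $b\ge110k$.

### 3.2 Optimization problem

Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(N,2^H)$ elements. Identify the advertisers with distinct elements of $\mathbb F$. A polynomial of degree at most two over $\mathbb F$ gives advertiser $i$ a *key* $y_i$, namely the first $H$ bits of its value at $i$.

For a uniformly random polynomial, the keys are uniform and three-wise independent (Wegman and Carter, 1981). Thus, given one key, the others are uniform and pairwise independent. The auction tries every polynomial, so randomness appears only in the analysis.

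A *node* is a binary string $u$ of *depth* $|u|\le H$. Nodes of depth $H$ are *leaves*. Advertiser $i$ is *under* $u$ if $u$ is a prefix of $y_i$. A *labeling* gives each node an entry $X(u)\in\mathcal C$, such that $X(u0)$ and $X(u1)$ are disjoint subsets of $X(u)$.

A feasible solution chooses a polynomial and a labeling, and gives the label of each leaf to at most one advertiser with that key. Everyone else receives $\emptyset$. The goal is to maximize the sum of the bids. The set of feasible solutions does not depend on the bids, and no feasible solution uses a square twice.

### 3.3 Algorithm

#### 3.3.1 Preprocessing

Preprocessing builds the catalog for a row of at most $S$ squares.

A *frame* is a list of consecutive intervals, called *stripes*, starting at the left end of the row. Number the squares of a stripe $0,\dots,\ell-1$. If a node $u$ has depth $h$ and represents the integer $r$, then the *piece* of the stripe at $u$ is
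$$\{z: r\le 2^hz/\ell<r+1\}.$$
The pieces at $u0$ and $u1$ partition the piece at $u$, as in buddy allocation (Knowlton, 1965). If $\ell=x2^h$ for an integer $x$, every piece of depth $h$ consists of $x$ consecutive squares.

A sequence of positive integers is *steady* if each term is at least $1/(2b^2)$ times every earlier term. A subsequence of a steady sequence is steady. A *weighted layout* has a nonnegative weight on each ad. An interval *accommodates* a set of ads if it holds a bundle that dominates them.

**Lemma 3 (Frames).** *There is a family of $S^{\mathrm{poly}(b)}$ frames, each with at most $d=O(b^8\log S)$ stripes, that can be listed in time $S^{\mathrm{poly}(b)}$ and has the following property. From any weighted layout of the row, we can delete at most a $1/k$ fraction of the weight, choose a frame, and partition the remaining ads into requests. Each request has a single owner and is either private or shared, and:*

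1. *A private request has a stripe of its own, which accommodates it.*
2. *The shared requests form groups, with distinct owners within each group. Each group has its own run of stripes, of a common length $\ell$. Each request in the group has a depth $h\le H$ and an integer length $\ell/2^h$. Every depth-$h$ piece of these stripes accommodates it.*
3. *Let $\mu$ be the sum of $2^{-h}$ over a group. Then $\mu\le4b^7$, and the group has $\lceil\mu\rceil+b^4$ stripes.*
4. *The lengths of an advertiser's shared requests, in the order of their groups, form a steady sequence.*

We prove the lemma in Section 3.5.

To form an entry of the catalog, choose a frame from the family and a node $u$. Mark each stripe *unused*, *whole*, *near* or *steady*. Take all of each whole stripe. From each near or steady stripe, take the piece at some prefix of $u$, and write $h$ for the depth of that prefix. We impose two conditions:

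- Over the near stripes, the numbers $|u|-h$ sum to at most $bd$.
- Over the steady stripes, the numbers $\ell/2^h$ form a steady sequence.

The entry is the union of what was taken.

There are at most $4^d$ markings, and at most $2^{bd+d}$ choices of depths for the near stripes. The depth in the $r$-th steady stripe is determined by $\lfloor\log_2x_r\rfloor$, where $x_r=\ell/2^h$. The integers $\lfloor\log_2x_r\rfloor+r\log_2(2b^2)$ are nondecreasing, so there are $2^{O(\log S+d\log b)}$ choices for them. Hence the catalog has $S^{\mathrm{poly}(b)}$ entries and can be listed in comparable time.

#### 3.3.2 Dynamic programming

Fix a polynomial. Let $M[u,X]$ be the largest sum of bids obtainable from the advertisers under $u$ when $X(u)=X$. At a leaf, this is the largest $\mathrm{bid}_i(X)$ with $y_i=u$, or zero if there is none. At any other node,
$$M[u,X]=\max\{M[u0,X_0]+M[u1,X_1]\;:\;X_0,X_1\in\mathcal C,\ X_0\cap X_1=\emptyset,\ X_0\cup X_1\subseteq X\}.$$
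The algorithm maximizes over all root labels and all polynomials, breaks ties by a fixed rule, and traces back the solution. It solves the problem of Section 3.2 exactly, with $O\big(|\mathbb F|^3(2^H|\mathcal C|^3+N|\mathcal C|)\big)$ operations on sets and bids.

### 3.4 Efficiency

We say that a catalog *serves* a weighted layout $(A_i)$ *with loss $\delta$* if, for every polynomial, we can choose a labeling and sub-bundles $B_i\subseteq A_i$ such that:

- $X(y_i)$ holds a bundle dominating $B_i$, for every $i$;
- on average over the polynomials, the bundles $B_i$ carry at least a $1-\delta$ fraction of the weight.

**Lemma 4.** *If the catalog serves an optimal layout with loss $6/k$ for every choice of weights, then truthful bids give welfare at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Use the weights from the definition of admissibility. They sum to $\mathrm{OPT}$, and $\bar v_i(X(y_i))$ is at least the weight of $B_i$.

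At most $S$ advertisers have nonempty bundles. Each shares its key with another of them with probability at most $S2^{-H}\le\varepsilon/2$. Discard those that do, and give each of the rest the label of its leaf. This is a feasible solution. Its expected welfare is at least $(1-6/k-\varepsilon/2)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$, and the algorithm does at least as well. ∎

**Lemma 5.** *The catalog of Section 3.3.1 serves every weighted layout of the row with loss $2/k$.*

*Proof.* Apply Lemma 3 and draw a random polynomial.

**Assigning pieces.** Give each private request its stripe, which is a piece of depth zero. In each group, process the requests in order of nondecreasing depth. A request of depth $h$ with owner $i$ takes the piece at the first $h$ bits of $y_i$, in any stripe of its group where that piece is still free. If there is no such stripe, the request is rejected.

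Let $Z$ count the other requests in the group whose keys agree with $y_i$ up to their own depth. If the request is rejected, every stripe of the group is blocked by one of these requests, so $Z\ge\mu+b^4$. Given $y_i$, the variable $Z$ is a sum of pairwise independent indicators, with mean and variance at most $\mu$. By Chebyshev's inequality, rejection has probability at most $\mu/b^8\le4/b$.

**Removing crowded advertisers.** Let $L(i,i')$ be the length of the longest common prefix of $y_i$ and $y_{i'}$. Define
$$Y_i=\sum\max\{0,\,L(i,i')-h\},$$
where the sum runs over all shared requests with owner $i'\ne i$, and $h$ is the depth of the request. Each term has mean at most $\sum_{s\ge1}2^{-h-s}=2^{-h}$. Every group has at least $\mu$ stripes, so $\mathbb E\,Y_i\le d$.

If $Y_i>bd$, take away all pieces of advertiser $i$. This has probability at most $1/b$. Let $B_i$ consist of the ads whose requests still have pieces. The expected loss, including the deletion in Lemma 3, is at most $1/k+5/b\le2/k$.

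**The labeling.** For a node $u$, take the pieces held by advertisers under $u$. Replace each piece of depth greater than $|u|$ by the piece at $u$ in the same stripe. Let $X(u)$ be the union. Then $X(y_i)$ contains all pieces of $i$, and $X(u0),X(u1)\subseteq X(u)$.

To see that $X(u0)$ and $X(u1)$ are disjoint, fix a stripe. Suppose that an advertiser under $u$ holds a piece of depth at most $|u|$ in it. Any other piece held under $u$ would intersect that piece, so there is none. Only one child's label then meets the stripe. If no such piece exists, the two labels lie within the pieces at $u0$ and $u1$, which are disjoint.

It remains to show that $X(u)\in\mathcal C$. If $X(u)\neq\emptyset$, choose an advertiser $i$ under $u$ that holds a piece, so that $Y_i\le bd$. In each stripe that it meets, $X(u)$ is the piece at a prefix of $u$. Mark these stripes as follows.

- Private stripes are whole.
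- Shared stripes in which $i$ holds a piece of depth at most $|u|$ are steady. Their condition holds by part 4 of Lemma 3.
- The remaining ones are near.

In a near stripe, the piece either has depth $|u|$, or is held at a depth $h<|u|$ by some $i'\ne i$ under $u$. In the second case, $|u|-h\le L(i,i')-h$. The sum over the near stripes is therefore at most $Y_i\le bd$. ∎

### 3.5 Construction of the frames

We now prove Lemma 3. Number the ads from left to right, and let $w_a$ be the width of ad $a$.

**Step 1: Creating slack.** Color the ads with $k$ colors by greedy load balancing (Graham, 1966). That is, ad $a$ receives a color whose earlier ads have the least total width. Call this total $\sigma_a$. The sequence $\sigma_a$ is nondecreasing, and
$$\sum_a\log_2\Big(1+\frac{w_a}{1+\sigma_a}\Big)\le k\log_2(1+S),\tag{1}$$
$$\sum_{a'\le a}\min\{w_{a'},\sigma_{a'}\}\le2k\sigma_a.\tag{2}$$
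Inequality (1) telescopes within each color. For (2), take the last ad $a'\le a$ of a given color. It contributes at most $\sigma_a$, and the earlier ads of that color have total width $\sigma_{a'}\le\sigma_a$.

Delete the color of least weight. For a remaining ad $a$, let $P_a$ be the total width of the remaining ads before it. The deleted ads before $a$ have total width at least $\sigma_a$. Hence
$$\text{at least }P_a+\sigma_a\text{ squares precede ad }a.\tag{3}$$
Call a remaining ad *small* if $w_a\le\sigma_a/2$, and *large* otherwise.

**Step 2: Large ads.** Each large ad is a private request. Let $\nu_a$ be the largest power of two that is at most $\max\{1,\sigma_a/b\}$. The ad's stripe has length $w_a$ rounded up to a multiple of $\nu_a$.

The rounding adds at most $\sigma_a/b\le2\min\{w_a,\sigma_a\}/b$. By (2), it adds at most $4k\sigma_a/b$ in total up to and including any ad $a$. A large ad has $w_a/(1+\sigma_a)\ge1/2$, so by (1) there are $O(k\log S)$ large ads.

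**Step 3: Phases of small ads.** Divide the small ads into consecutive *phases*. Let $G_j$ be the total width of the first $j$ phases, with $G_0=0$. Phase $j$ consists of the next small ad, followed by the longest run of further small ads with total width at most $G_{j-1}/b$.

By maximality, $G_{j+1}>(1+1/b)G_{j-1}$. There are therefore $O(b\log S)$ phases, and
$$\sum_{j'\le j}G_{j'}\le2(b+1)G_j\le3bG_j.\tag{4}$$
If $a$ is the first ad of phase $j$, then (2) gives $G_{j-1}+w_a\le2k\sigma_a$. Thus
$$G_j\le3k\sigma_a.\tag{5}$$

Call a positive integer *round* if it has at most $1+\log_2b$ significant binary digits. Rounding up to a round number multiplies by at most $1+1/b$. Each interval $[2^e,2^{e+1})$ contains at most $b$ round numbers.

Let $z_{ij}$ be the total width of advertiser $i$'s ads in phase $j$, and let $c_{ij}=\sum_{j'<j}z_{ij'}$. If $z_{ij}>0$, these ads form one request. Its length $x_{ij}$ is the least round number that is at least $z_{ij}+\lfloor c_{ij}/b^2\rfloor$.

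We have $x_{ij}\ge c_{ij}/b^2$, while $x_{ij'}\le2c_{ij}$ for $j'<j$. The lengths of each advertiser are therefore steady. Summing over the advertisers gives
$$\sum_ix_{ij}\le(1+1/b)(G_j-G_{j-1})+2G_{j-1}/b^2\le2G_j.\tag{6}$$

**Step 4: Stripes of a phase.** Let $\lambda_j$ be the largest power of two, possibly fractional, that is at most $G_j/b^7$. A request of length $x\ge2\lambda_j$ is private and gets a stripe of length $x$. By (6), the phase has at most $2b^7$ such requests.

Every other request is shared. Its depth is the unique $h\ge0$ with $\ell=x2^h\in[\lambda_j,2\lambda_j)$, so $h\le\log_2S\le H$. Requests of the phase with the same $\ell$ form a group. Since $\ell$ is round, there are at most $b$ groups. Their values $\mu=\sum x/\ell$ add up to at most $2G_j/\lambda_j\le4b^7$. Give each group $\lceil\mu\rceil+b^4$ stripes of length $\ell$.

The phase now has $O(b^7)$ stripes. Their total length exceeds $\sum_ix_{ij}$ by at most $b(b^4+1)\cdot2\lambda_j\le3G_j/b^2$. By (4) and (6),
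$$\text{the stripes of the first }j\text{ phases have total length at most }G_j+16G_j/b.\tag{7}$$

**Step 5: Placing the stripes.** Scan the remaining ads from left to right. At a large ad, append its stripe to the frame. At the first ad of a phase, append all stripes of that phase, keeping each group together.

Let $a$ be an ad at which something is appended. Let $j$ be the last phase begun at or before $a$, with $j=0$ if there is none. Then $G_j$ exceeds the width of the small ads up to and including $a$ by at most $G_j/b$. By Step 2, (5) and (7), the length of the frame after processing $a$ is at most
$$P_a+w_a+\frac{4k\sigma_a+17G_j}{b}\le P_a+w_a+\frac{55k\sigma_a}{b}\le P_a+w_a+\frac{\sigma_a}{2}.$$

We compare this with (3). If $a$ is large, its stripe ends no later than $a$ does and has length at least $w_a$, so it accommodates $a$. If $a$ is small, the bound is at most $P_a+\sigma_a$. All stripes of its phase then end before any ad of the phase begins. Any $x_{ij}\ge z_{ij}$ consecutive squares in them accommodate the request of advertiser $i$. In both cases the frame stays inside the row. This proves parts 1–4 of the lemma.

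**Step 6: Counting.** The frame has $O(b^8\log S)$ stripes. It is determined by the following data, written in self-delimiting codes.

- The order in which large ads and phases occur. This takes $O(b\log S)$ bits.
- The nondecreasing sequences $\log_2\nu_a$ and $\log_2\lambda_j$. With increments in unary, these take $O(b\log S)$ bits.
- The numbers $\lceil w_a/\nu_a\rceil$ for large ads. Since $\nu_a\ge(1+\sigma_a)/(4b)$, inequality (1) bounds their total size by $O(k\log b\log S)$ bits.
- The stripe lengths of each phase. Each is a round number in $[\lambda_j,4b^7\lambda_j]$ and takes $O(\log b)$ bits.

The total is $O(b^8\log b\log S)$ bits. To list the family, decode all strings of at most this length, and keep the frames that fit in the row and have at most $d$ stripes. ∎

## 4 Pricing algorithm

We charge VCG prices for the problem of Section 3.2. Let $(X_1,\dots,X_N)$ be the chosen solution, and let $M^*$ be its value. Let $M^*_{-i}$ be the optimal value when all bids of advertiser $i$ are set to zero. For the page view, advertiser $i$ pays
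$$p_i=M^*_{-i}-\sum_{j\ne i}\mathrm{bid}_j(X_j).$$
Since $\sum_{j\ne i}\mathrm{bid}_j(X_j)\le M^*_{-i}\le M^*$, we have $0\le p_i\le\mathrm{bid}_i(X_i)$.

The utility of advertiser $i$ is
$$\bar v_i(X_i)+\sum_{j\ne i}\mathrm{bid}_j(X_j)-M^*_{-i}.$$
The last term does not depend on its bids. When it bids truthfully, the algorithm maximizes the remaining terms over the fixed set of feasible solutions. Truthful bidding is therefore a dominant strategy.

The prices need $N$ further runs of the dynamic program. Together with Lemmas 4 and 5, this proves Theorem 1 in setting (a).

## 5 Extensions

For settings (b) and (c), it remains to construct catalogs of polynomial size with loss $6/k$. Constants in this section may depend on $k$ and $W$.

We use two tools. First, suppose that the page is split into a constant number of disjoint parts, each with a polynomial catalog. The unions of one entry from each part form a polynomial catalog. For a common choice of keys, the union of labelings is a labeling. The combined loss is at most the largest loss of a part.

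The second tool rounds a word to one of polynomially many words.

**Lemma 6.** *Fix a finite alphabet and a positive integer $t$. There is a family of $S^{O(1)}$ words, listable in polynomial time, with the following property. For every word $x$ of length at most $S$, the family contains a word $x'$, no longer than $x$, such that:*

1. *A letter that occurs $c$ times in the first $n$ places of $x$ occurs at least $c-\lfloor c/t\rfloor$ times in the first $n$ places of $x'$.*
2. *If the places of $x$ have nonnegative weights, we can delete at most a $1/t$ fraction of the weight and match the other places to distinct, no later places of $x'$ with the same letters.*

*Proof.* Divide the occurrences of each letter into consecutive chunks. After $r$ occurrences, the next chunk has size $\lfloor r/t\rfloor+1$. Discard an incomplete last chunk. Form $x'$ by writing out the chunks in order of their last places.

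Each letter has $O(t\log S)$ chunks, and $x'$ is determined by the sequence of their letters. This gives $S^{O(1)}$ words. The chunks completed within the first $n$ places of $x$ come first in $x'$ and have total length at most $n$. They omit at most $\lfloor c/t\rfloor$ of the $c$ occurrences. This proves part 1.

For part 2, delete every $t$-th occurrence of each letter, using the offset of least weight. At most $c-\lfloor c/t\rfloor$ of the first $c$ occurrences remain, so they can be matched in order. ∎

### 5.1 Bounded ads on any grid

Cut the grid into cells of size $kW\times kW$, with random horizontal and vertical offsets (Hochbaum and Maass, 1985). An ad is cut with probability at most $2/k$. Fix offsets that cut at most this fraction of the weight, and delete the ads that are cut.

The *type* of a cell is its set of available squares, and its *pattern* is the set of ads in it, without their owners. Both are taken relative to the corner of the cell. Squares outside the grid count as unavailable. There are only constantly many types and patterns.

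For each type, list its cells in row-major order, and apply Lemma 6 with $t=k$ to their patterns. Translating the ads of a cell into an earlier cell of the same type gives each of them an earlier position. So, with a further loss of $1/k$, we can move every ad to a no later tile of the arrangement described by the rounded words. Call this arrangement a *template*. There are $S^{O(1)}$ templates.

In a template, list the tiles of each shape by position. Regard each list as a row whose squares are tiles and whose ads have width one. Apply Lemma 5 to these constantly many rows and take unions. The entries obtained are bundles. Collecting them over all templates gives a polynomial catalog with loss at most $5/k$. This proves Theorem 1 in setting (b).

### 5.2 One ad per advertiser

We first treat ads that are wide compared with a row.

**Lemma 7.** *Fix $g$, and consider a list of at most $S$ disjoint intervals of equal length, called bins, in page order. There is a polynomial catalog that serves, with loss $3/k$, every weighted layout in which each bin has at most $g$ ads and all ads have distinct owners.*

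*Proof.* Let $\eta=1/(16k^2)$, and let $B$ be a sufficiently large constant multiple of $16k^2$.

**Bands.** Delete the ads in every $k$-th bin, using the offset of least weight. Call the other bins *survivors*. Survivor $n+1$ has index greater than $(1+1/k)n$. Move the contents of the first $4kB$ survivors to the first bins, and give these ads depth zero.

Divide the other survivors into *bands*. When $n$ survivors have been handled, let $h$ be the largest integer with $B2^h\le n/(4k)$. The next band has $B2^h$ survivors, padded with empty bins if necessary, and its ads have depth $h$. Allot it the next $(1+\frac1{4k})B2^h$ bins. These end by index $(1+\frac1{4k})^2n\le(1+1/k)n$, so they precede all ads of the band.

Treat the allotted bins as a stripe whose squares are bins. Each node of depth $h$ then has a piece of $B+B/(4k)$ bins.

**Slots.** We use linear grouping (Fernandez de la Vega and Lueker, 1981). Sort the ads of the band by nonincreasing width. Divide them into at most $g/\eta$ classes of $\eta B2^h$ ads each, where the last class may be smaller. Replace each ad by a *slot* whose width is the least width in its class. A slot of class $c$ fits any ad of class $c+1$.

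The bins of the band now have at most $P=(g/\eta+1)^g$ kinds. If a kind occurs $n'$ times, put $\lceil n'/2^h\rceil$ copies of it in each piece of depth $h$. Each piece then has at least $\eta B$ slots of every full class. It also has at least $B/(4k)-P\ge B/(8k)$ spare bins.

Send each ad to the piece at the first $h$ bits of its owner's key. Place ads of class $c+1$ in slots of class $c$ while these last, and give each remaining ad a spare bin. If the spare bins run out, discard all ads sent to that piece.

Fix an ad and condition on its key. Let $Z_c$ count the other ads of class $c$ sent to its piece. The mean and variance of $Z_c$ are at most $\eta B$. The number of spare bins needed is at most $1+\eta B+\sum_c\max\{0,Z_c-\eta B\}$. For large $B$, its expectation is at most
$$1+\eta B+(g/\eta)\sqrt{\eta B}\le2\eta B.$$
By Markov's inequality, the ad is discarded with probability at most $16k\eta=1/k$.

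**Labels.** Let $T=10gk^2B$. Discard also any ad of depth $h$ for which more than $T$ ads of depth at most $h$ have keys with the same first $h$ bits as its own. There are at most $9gkB2^h$ ads of depth at most $h$. The expected count is thus at most $1+9gkB$, and the ad is discarded with probability at most $1/k$.

Let $X(u)$ consist of two parts: the pieces at $u$ of all bands of depth greater than $|u|$, and the new tiles of the retained ads of depth at most $|u|$ whose owners are under $u$. These sets are nested and disjoint as a labeling requires, and $X(y_i)$ contains the tile of $i$ if its ad is retained.

The second part has at most $T$ tiles, by the last discarding rule applied to its deepest ad. The first part depends only on $u$ and the number of survivors. There are therefore $S^{O(1)}$ possible labels, and we take them all as the catalog. ∎

Now take an optimal layout in setting (c), with at most one ad per advertiser. If $C<2k$, setting (b) applies. Otherwise, let $\gamma=\lfloor C/(2k)\rfloor$, so that $2k\le C/\gamma<4k$. Call an ad *narrow* if its width is at most $\gamma/k$, and *wide* otherwise. A row has fewer than $4k^2$ wide ads.

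**Making room.** Choose $\rho\in\{1,\dots,k\}$, and divide the rows from $\rho$ onward into periods of $k$ rows. Delete the ads in the first two rows of each period. For some $\rho$, this loses at most $2/k$ of the weight. Each of the fewer than $k$ rows before $\rho$ is a separate part, served by Lemma 5.

In each period, move the contents of the other rows up by one row. Their ads may now be rearranged within the row. If the narrow ads of such a row have total width $V$, reserve $\lfloor V/\gamma\rfloor$ *cells* of length $\gamma$ at its left end. Put its wide ads in the remainder. Reserve $2k$ cells in the first row of each period.

The numbers of cells in the rows form a word over a constant alphabet. Replace it by its rounded word from Lemma 6, with $t=8k$.

**Wide ads.** With loss $1/(8k)$, the wide ads move to no later rows with the same number of cells. For each number of cells, the remainders of those rows form a list of equal bins. Lemma 7 serves each list.

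**Narrow ads.** Let $r$ be an undeleted row in the $p$-th period. Let $V_r$ be the total width of the remaining narrow ads that were originally in rows $\rho,\dots,r$. Before the word was rounded, rows $\rho,\dots,r-1$ had at least $V_r/\gamma+kp$ cells and at most $4k^2p$ cells. Rounding removes at most $kp/2$ of them, so at least $V_r/\gamma+1$ remain.

Concatenate all cells into one virtual row and skip its first $s$ squares, where $0\le s<\gamma$. Place the narrow ads consecutively from there, in their original order. By the preceding count, every narrow ad lies in rows above its original one.

Apply Lemma 5 to the interval that these ads fill. The resulting positions within that interval do not depend on $s$. A narrow ad therefore crosses a cell boundary for at most a $1/k$ fraction of the values of $s$. Discard the ads that cross, using the best $s$. The others occupy real tiles.

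There are constantly many parts, and polynomially many choices of $\rho$, the word, $s$ and the length of the interval. The total loss is at most $2/k+\max\{1/(8k)+3/k,\ 3/k\}\le6/k$. This proves Theorem 1 in setting (c).

### 5.3 Many rows, arbitrary widths and many ads

We prove Theorem 2 by a reduction from set disjointness, following Nisan (2002). Two players each hold a subset of a set of size $n$. Deciding with bounded error whether the subsets intersect requires $\Omega(n)$ bits (Kalyanasundaram and Schnitger, 1992). We assume that a layout protocol ends with each advertiser knowing its own bundle.

Let $L=\lfloor\frac12\log_5R\rfloor$ and $q=\lfloor C/7\rfloor$. Greedily choose a set $\mathcal K\subseteq\{1,\dots,q\}^L$ in which any two words differ in at least $L/2$ places. Each chosen word excludes at most $2^Lq^{L/2}$ words, so
$$|\mathcal K|\ge(q/4)^{L/2}=2^{\Omega(\log R\log C)}.$$
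Extend each word to length $2L$ by setting $x_{L+e}=q+1-x_e$. Any two distinct words $x,y$ then have $x_e>y_e$ in at least $L/2$ places.

A word $x$ defines a *campaign* for either advertiser. For each $e=1,\dots,2L$, the campaign has $n_e=4\cdot5^{e-1}$ ads of level $e$. Each is worth $1/n_e$ in the first $5^e$ rows, and nothing elsewhere. For advertiser 1, these ads have width $\lfloor C/2\rfloor+x_e$, which lies strictly between $C/2$ and $2C/3$. For advertiser 2, they have width $C-\lfloor C/2\rfloor-x_e$.

Advertiser $i$ holds a set $K_i\subseteq\mathcal K$. Its value for a bundle is that of the best assignment to its tiles of ads from a single campaign in $K_i$, or zero if $K_i$ is empty. This valuation is admissible: the weight of a tile is the value of the ad assigned to it.

**Case 1: The sets intersect.** Both advertisers use a common word. Each of the rows $5^{e-1}+1,\dots,5^e$ holds one level-$e$ ad of each advertiser. Thus $\mathrm{OPT}=4L$.

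**Case 2: The sets are disjoint.** If either set is empty, then $\mathrm{OPT}\le2L$. Otherwise the advertisers use distinct words $x$ and $y$. Consider a level with $x_e>y_e$. Let $\alpha$ and $\beta$ count the two advertisers' level-$e$ ads in the first $5^e$ rows.

A row with such an ad of advertiser 1 has room for no other level-$e$ ad. Any other row has room for at most two. Hence $\alpha+\beta/2\le5^e=\frac54n_e$. Since $\beta\le n_e$, we get $\alpha+\beta\le\frac74n_e$. This level contributes at most $7/4$ instead of $2$, and there are at least $L/2$ such levels. Therefore
$$\mathrm{OPT}\le4L-L/8=\tfrac{31}{32}\cdot4L.$$

A protocol with expected welfare at least $\frac{63}{64}\mathrm{OPT}$ exceeds $\frac{31}{32}\cdot4L$ with probability at least $1/2$ in Case 1, and never in Case 2. The advertisers can announce the values they obtain in $O(\log R)$ bits. Two runs of the protocol thus decide disjointness with error at most $1/4$, so the protocol uses $\Omega(|\mathcal K|)$ bits. ∎

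## References

- G. Aggarwal, K. Bhawalkar, A. Mehta, D. Mohan and A. Psomas. Simple mechanisms for welfare maximization in rich advertising auctions. arXiv:2206.02948, 2022.
- E. Batziou, G. Birmpas, G. Chionas and P. Krysta. Position auctions with a capacity constraint. arXiv:2605.12040, 2026.
- D. Bienstock, J. Sethuraman and C. Ye. Approximation algorithms for the incremental knapsack problem via disjunctive programming. Preprint, 2013.
- R. Cavallo, P. Krishnamurthy, M. Sviridenko and C. A. Wilkens. Sponsored search auctions with rich ads. *WWW*, 2017.
- S. Dobzinski and N. Nisan. Mechanisms for multi-unit auctions. *Journal of Artificial Intelligence Research*, 2010.
- Y. Faenza, D. Segev and L. Zhang. Approximation algorithms for the generalized incremental knapsack problem. arXiv:2009.07248, 2020.
- W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1981.
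- M. Ghiasi, M. Hajiaghayi, S. Lahaie and H. Yami. On the efficiency and equilibria of rich ads. *IJCAI*, 2019.
- R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 1966.
- J. Gu, D. Pál and K. Ryan. Auction for double-wide ads. arXiv:2207.04172, 2022.
- D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.
- B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.
- K. C. Knowlton. A fast storage allocator. *Communications of the ACM*, 1965.
- N. Nisan. The communication complexity of approximate set packing and covering. *ICALP*, 2002.
- N. Nisan and A. Ronen. Computationally feasible VCG mechanisms. *Journal of Artificial Intelligence Research*, 2007.
- F. V. Qiu and S. M. Weinberg. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. arXiv:2404.00831, 2024.
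- M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 1981.
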